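# On the last step of the topology-to-shape continuation and its effect on the identified topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topology-to-shape continuation of Melicher and Vrábeľ deforms an $L^2$-regularized inverse problem ($\lambda=0$) into a perimeter-regularized one ($\lambda=1$). For a planar coefficient with two known values, we ask whether the reconstructed set has the topology of the true inclusion.

The answer depends on whether the last step is taken. For an injective, strongly continuous forward operator there is a stopping value $\bar\lambda(\delta)<1$, independent of the inclusion, at which the topology of every $C^1$ inclusion is recovered once the noise level $\delta$ is small. No source condition is needed. At $\lambda=1$ this fails for a class of smoothing operators. Along any given sequence of regularization parameters tending to zero, the global minimizers for a Baire-generic $C^\infty$ inclusion have an unbounded number of boundary components, even with exact data.

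Both results apply to Gaussian deblurring. They also apply to the nonlinear model of magnetic induction tomography, with a complete family of excitations and dyadic frequencies accumulating at zero.

## 1. Introduction

This paper studies the topology of the sets produced by the *topology-to-shape continuation method* (TSCM) of [1].

Let $\Omega\subset\mathbb R^2$ be the unit disc and $\Gamma$ its boundary. Fix $\sigma_1>\sigma_2>0$ and put
$$\sigma_E=\sigma_2+c\chi_E,\qquad c=\sigma_1-\sigma_2,\qquad E\subset\Omega .$$
A set $D$ is to be found from data $v^\delta$ in a Hilbert space $V$, with $\|v^\delta-F(\sigma_D)\|\le\delta$. The forward operator $F$ may be nonlinear. We call $D$ a $C^m$ *inclusion* if it is a nonempty open set of class $C^m$ with closure in $\Omega$. It may have several components and holes.

For increasing $\lambda\in[0,1]$, the TSCM minimizes over sets $E$ and functions $w\in L^2(\Omega)$ the functional
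$$\mathcal T_\lambda=\|F(z)-v^\delta\|^2+\lambda\alpha\|\sigma_E\|_{BV}+(1-\lambda)\alpha\|w\|_{L^2}^2,\qquad z=\lambda\sigma_E+(1-\lambda)w. \tag{1.1}$$
This is the functional of [1, Section 4.3], with equal regularization parameters as in the experiments there, and with an unsmoothed $BV$ norm. Up to a constant, $\|\sigma_E\|_{BV}=c(P(E)+|E|)$, where $P$ is the perimeter in $\Omega$. Thus $\mathcal T_1$ is classical perimeter regularization. We fix a parameter choice rule with
$$\alpha(\delta)\to0,\qquad \delta^2/\alpha(\delta)\to0\qquad(\delta\to0). \tag{1.2}$$

The method is built on the expectation that the topology is found early and that the later steps only adjust the shape. The convergence results of [1] hold in norm, so they cannot test this expectation. We say that $E$ *has the topology of* $D$ if a homeomorphism of $\Omega$, equal to the identity near $\Gamma$, maps $D$ onto $E$ up to a null set.

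**Problem 1.1.** For which $\lambda$ do the minimizers of (1.1) have the topology of $D$ when the noise is small?

### 1.1. Stopping before the end

If $F$ is injective and strongly continuous, the topology of every $C^1$ inclusion is recovered for small $\delta$ on an interval $\lambda_0\le\lambda\le\bar\lambda(\delta)$. Here $\bar\lambda(\delta)<1$ tends to $1$ and does not depend on the inclusion (Theorem 2.1).

For the smoothing operators specified in Section 3, the step to $\lambda=1$ destroys this property. For a generic smooth inclusion and exact data, the number of boundary components of the global minimizers tends to infinity along a sequence $\delta\to0$ (Theorem 3.1 and Corollary 3.1).

The reason is as follows. For $\lambda<1$, the function $z$ converges strongly in $L^2$ and prescribes the curvature of $E$. In the plane this is enough to exclude small components. For $\lambda=1$, the set alone must explain the data. If $\partial D$ carries a tiny smooth spike, it can be cheaper to imitate the spike by a lower and wider bump together with a detached droplet.

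Section 2 treats $\lambda<1$. Section 3 reviews earlier work and treats $\lambda=1$. Section 4 verifies all the assumptions for magnetic induction tomography (MIT).

## 2. Continuation below $\lambda=1$

In this section we assume:

- **(A1)** $F$ is defined on $\mathcal D(F)=\{\sigma\in L^2(\Omega):\sigma\ge\sigma_{\min}\}$, where $0<\sigma_{\min}\le\sigma_2$. It is *strongly continuous*, that is, it maps weakly convergent sequences to norm convergent ones.
- **(A2)** $F$ is injective.

Minimizers of (1.1) subject to $z\in\mathcal D(F)$ then exist by the direct method. For $0<\lambda<1$ we take $(E,z)$ as the unknowns, so the last term of (1.1) becomes $\alpha(1-\lambda)^{-1}\|z-\lambda\sigma_E\|_{L^2}^2$. A *partial minimizer* is a pair that is optimal in each variable when the other is fixed. Every minimizer is a partial minimizer.

We write $\partial E$ for the support of $D\chi_E$ in $\Omega$, and $b(E)$ for the number of its connected components. The following regularity result is known.

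**Lemma 2.1 (regularity).** *Suppose that for each compact $K\subset\Omega$ there is $H\in L^2(\Omega)$ with $P(E)\le P(E')+\int_{E\triangle E'}|H|$ whenever $E\triangle E'\subset K$. Then $\partial E$ is locally a bi-Lipschitz arc, and it equals the reduced boundary up to an $\mathcal H^1$-null set.*

*Proof.* Hölder's and the isoperimetric inequality give $P(E;B)\le(1+o(1))P(E';B)$ for discs $B\Supset E\triangle E'$ of radius tending to zero, locally uniformly in $\Omega$. Planar sets with this property have locally bi-Lipschitz boundaries by Ambrosio and Paolini [2]. The last claim follows from the density estimates and Federer's theorem [3]. ∎

**Lemma 2.2 (prescribed curvature).** *If $(E,z)$ is a partial minimizer, then $E$ minimizes $P(E)-\int_EH$, where*
$$H=\frac{2\chi_D-1}{r}+\sigma_1+\sigma_2-1+f,\qquad r=\frac{1-\lambda}{c},\qquad f=\frac{2(z-\sigma_D)}{1-\lambda}. \tag{2.1}$$

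*Proof.* For fixed $z$, the quantity $\mathcal T_\lambda/(\lambda\alpha c)$ equals, up to a constant,
$$P(E)+|E|+\frac1{1-\lambda}\int_E\big(\lambda(\sigma_1+\sigma_2)-2z\big).$$
Insert $2\sigma_D=\sigma_1+\sigma_2+c(2\chi_D-1)$. ∎

**Lemma 2.3 (stopping rule).** *There is a function $\bar\lambda(\delta)<1$ with $\bar\lambda(\delta)\to1$ such that, for every $D$ of finite perimeter, $\|f\|_{L^2}\to0$ as $\delta\to0$. The convergence is uniform over $\lambda\in[\frac12,\bar\lambda(\delta)]$, the data and the partial minimizers.*

*Proof.* For $j\ge2$ let $e_j(\delta)$ be the supremum of $\|z-\sigma_D\|_{L^2}$ over all $D$ with $P(D)\le j$, all $\lambda\in[\frac12,1-\frac1j]$, all data and all partial minimizers. We show that $e_j(\delta)\to0$. Take any sequence of such objects with $\delta\to0$. Comparing $z$ with $\sigma_D$ gives
$$\frac{1-\lambda}{\alpha}\|F(z)-v^\delta\|^2+\|z-\lambda\sigma_E\|_{L^2}^2\le\frac{\delta^2}{\alpha}+\|\sigma_D-\lambda\sigma_E\|_{L^2}^2. \tag{2.2}$$
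So $z$ is bounded in $L^2$ and $F(z)-F(\sigma_D)\to0$. Comparing $E$ with the empty set in Lemma 2.2 bounds $P(E)$.

Along a subsequence, $\lambda\sigma_E\to u$ and $\sigma_D\to\sigma$ in $L^2$, and $z$ converges weakly. By (A1) and (A2), the weak limit of $z$ is $\sigma$. By (2.2), $\limsup\|z-u\|_{L^2}\le\|\sigma-u\|_{L^2}$, so the convergence is strong.

Now choose $\delta_j\downarrow0$ with $e_j\le j^{-2}$ on $(0,\delta_j]$, and put $\bar\lambda=1-1/j$ on $(\delta_{j+1},\delta_j]$. On that interval $\|f\|_{L^2}\le2/j$ whenever $P(D)\le j$. ∎

The main result of this section follows.

**Theorem 2.1 (recovery of the topology).** *Assume (A1), (A2) and (1.2). For every $C^1$ inclusion $D$ there are $\lambda_0<1$ and $\delta_0>0$ with the following property. If $\delta<\delta_0$ and $\lambda_0\le\lambda\le\bar\lambda(\delta)$, then the set $E$ of every partial minimizer has the topology of $D$. Moreover, the Hausdorff distance between $\partial E$ and $\partial D$ is at most $1-\lambda$.*

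*Proof.* It suffices to take sequences $\delta\to0$ and $\lambda\to1$ with $\lambda\le\bar\lambda(\delta)$, and to prove the claims for all but finitely many terms. Then $r\to0$ and $\|f\|_{L^2}\to0$. All $o(\cdot)$ below are uniform in the point $x\in\Omega$.

*Step 1: local area estimate.* Let $B_R=B_R(x)\cap\Omega$ and $m(R)=|(E\triangle D)\cap B_R|$. Replacing $E$ by $D$ inside $B_R$ gives, for almost every $R$,
$$P(E;B_R)+\frac{m(R)}{2r}\le P(D;B_R)+m'(R)+\|f\|_{L^2}\,m(R)^{1/2}. \tag{2.3}$$
Fix $k>1$ and let $R\le kr$. Then
$$P(D;B_R)\le P(E;B_R)+m'(R)+o(r).$$
This is trivial if $B_R$ misses $\partial D$. Otherwise, apply the divergence theorem to $(\chi_E-\chi_D)\chi_{B_R}$ and the constant field equal to the normal of $D$ at a point of $\partial D\cap B_R$, and use that $D$ is $C^1$.

Hence $m\le4rm'+o(r^2)$ on $(0,kr)$. Integrating from $r$ to $kr$ yields $m(r)\le\pi k^2e^{(1-k)/4}r^2+o(r^2)$. Since $k$ is arbitrary,
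$$m(r)=o(r^2). \tag{2.4}$$

*Step 2: distance of the boundaries.* Let $x\in\partial E$ and $R<d:=\min\{r,\operatorname{dist}(x,\partial D)\}$. Then $m(R)>0$. The relative isoperimetric inequality in $\Omega$ and (2.3) give
$$m^{1/2}\le C\big(P(E;B_R)+m'\big)\le C\big(2m'+\|f\|_{L^2}m^{1/2}\big).$$
Thus $m(d)\ge d^2/C$, and $d=o(r)$ by (2.4).

Conversely, if $x\in\partial D$, $R\le r$ and $B_R$ misses $\partial E$, then $m(R)\ge R^2$. So the Hausdorff distance of the boundaries is $o(r)$. By Lemma 2.1, $\partial E$ is a finite union of disjoint Jordan curves.

*Step 3: counting the curves.* Let $U$ be the interior of one of them. Comparing $E$ with $E\triangle U$ gives
$$2\sqrt\pi\,|U|^{1/2}\le P(U)\le\int_U|H|\le\Big(\frac{2\operatorname{diam}U}{r}+\|f\|_{L^2}\Big)|U|^{1/2}.$$
Every curve therefore has diameter at least $r$.

Let $x\in\partial D$. By (2.4) there is $R\in(r/3,r/2)$ at which (2.3) holds and $m'(R)=o(r)$. Hence $P(E;B_{r/3})\le r+o(r)$. A curve passing within $r/100$ of $x$ has length more than $0.6r$ in $B_{r/3}$. So exactly one curve does so, and by Step 2 it depends locally constantly on $x$.

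Choose disjoint annular neighbourhoods of the components of $\partial D$. Each now contains exactly one curve of $\partial E$. Outside the annuli, $\chi_E$ is locally constant and equals $\chi_D$ by (2.4). Each curve therefore separates the two boundary components of its annulus, and the Schoenflies theorem gives the homeomorphism. ∎

**Remark 2.1.** The theorem does not require global minimality in $(E,z)$. Near $\lambda=1$, problem (2.1) is a perturbation of the $L^1$ total variation model for shapes studied in [4]. Step 2 is a density argument of the kind used in [5].

## 3. Piecewise-constant regularization at $\lambda=1$

### 3.1. State of the art of topology identification

Perimeter penalties are known to give convergent regularization methods in Lebesgue norms, see [6, 7]. Such convergence says nothing about small components.

Finer results exist for total variation regularization of linear problems, where the values of the unknown are not prescribed. Hausdorff convergence of level sets was proved under a source condition in [5] for denoising and in [8] for general operators. For denoising, the source condition was removed in [9].

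The closest result is that of De Castro, Duval and Petit [10]. They recover the number of shapes, and each shape up to a smooth deformation, for linear operators under a non-degenerate source condition. They also point to sparse measures that are identifiable but have unstable support. We know of no earlier result on the generic behaviour of the topology when no source condition holds.

### 3.2. Imitating a spike by a droplet

Write $F[E]=F(\sigma_E)$. An inclusion $D_0$ is *algebraic* if $D_0=\{y\in\Omega:q(y)<0\}$ for a polynomial $q$ with $q>0$ on $\Gamma$ and $\nabla q\ne0$ on $\Omega\cap\{q=0\}$. Its boundary is analytic, so it has a *chart*. By this we mean an injective conformal map $\psi$ from a neighbourhood of $[-1,1]^2$ into $\Omega$ such that $q(\psi(s,t))$ has the sign of $t$.

For $x=(s,t)$ and $x'=(s',t')$ in $Q=[-1,1]\times[0,1]$, set
$$\ell_0=1,\qquad \ell_1(x,x')=\operatorname{sgn}(s-s'),\qquad \ell_2(x,x')=\log|x-x'|.$$
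We keep (A1) and add the following assumptions.

- **(A3)** For every polynomial $p$ and every $\vartheta\in(0,1)$ there is $C$ such that, for all $E,E'$,
$$\Big|\int_\Omega p\,(\chi_E-\chi_{E'})\Big|\le C\|F[E]-F[E']\|^\vartheta .$$
- **(A4)** $\|F[E]-F[E']\|\le C_K|E\triangle E'|$ whenever $E\triangle E'$ lies in a compact set $K\subset\Omega$.
- **(A5)** For every algebraic inclusion with a chart, every $M\in\mathbb N$ and every $\theta\in(0,1)$, there are $V$-valued $C^M$ functions $k,k_i,k_{ij}$ on $Q,Q^2,Q^3$ such that, for $S\subset Q$ of small area,
$$\begin{aligned}F[D_0\cup\psi(S)]-F[D_0]={}&\int_Sk+\sum_i\int_{S^2}k_i\,\ell_i(x,x')+\sum_{i,j}\int_{S^3}k_{ij}\,\ell_i(x,x')\,\ell_j(x',x'')\\&+O\Big(|S|\int_St^{1+\theta}+|S|^{3+\theta}\Big).\end{aligned}$$

Assumption (A5) describes the first three terms of a Born series. For a linear operator with a smooth kernel, only the first term is present.

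**Remark 3.1.** Convolution with a Gaussian, mapping $L^2(\Omega)$ to $L^2(\mathbb R^2)$, satisfies (A1)–(A5). Only (A3) needs comment. The Fourier transform of $\chi_E-\chi_{E'}$ has uniformly bounded derivatives of each order, and its $L^2$ norm on the unit disc is at most $C\|F[E]-F[E']\|$. Interpolation bounds its derivatives at the origin.

We first need a boundary profile on which finitely many nonlinear quantities can be adjusted. Fix $M$ and let $I=(-1,1)$. Let $\mathcal K$ be the space of kernels
$$p(s,s')\operatorname{sgn}(s-s')+\tilde p(s,s')\log|s-s'|,$$
where $p,\tilde p$ are polynomials of degree at most $M$ in each variable. Consider tuples $\mathbf p=(p_1,p_2,p_3,\kappa_1,\kappa_2)$, where the $p_j$ are polynomials in $s$ of degree at most $M$, the $\kappa_j$ belong to $\mathcal K$, and $\kappa_1$ is symmetric. Define
$$\Psi_{\mathbf p}(G)=\int_I(p_1G+p_2G^2+p_3G^3)+\iint_{I^2}\big(\kappa_1(s,s')+G(s)\kappa_2(s,s')\big)G(s)G(s').$$
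Let $\Psi$ be the vector of these functionals, taken over a basis of tuples with one nonzero entry each. Let $\Theta$ be the vector of all functionals
$$\iiint_{I^3}p(s,s',s'')\,\ell_i(x,x')\,\ell_j(x',x'')\,G(s)G(s')G(s''),\qquad t=t'=t''=0,$$
where $p$ is a monomial of degree at most $M$ in each variable. Both $\Psi$ and $\Theta$ are continuous polynomial maps on $L^3(I)$.

**Lemma 3.1 (adjustable profile).** *There are $G_0\in C^\infty(\mathbb R)$, positive on $I$ and zero elsewhere, and a finite-dimensional space $X\subset C_c^\infty(I)$ such that:*

(i) *the restriction of $d\Psi(G_0)$ to $X$ is onto;*

(ii) *for $G$ close to $G_0$ in $L^3(I)$ there is $G'\in G_0+X$ with $(\Psi,\Theta)(G')=(\Psi,\Theta)(G)$, and $G'\to G_0$ as $G\to G_0$.*

*Proof.* The ranks of $d\Psi$ and $d(\Psi,\Theta)$ are both maximal outside the zero set of a nonzero polynomial $Z$ on $L^3(I)$, namely a product of two minors. Choose a polynomial $G$ of degree greater than $M$ with $Z(G)\ne0$. We claim that $d\Psi(G)$ is onto.

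Suppose $d\Psi_{\mathbf p}(G)=0$. For each $g$,
$$d^2\Psi_{\mathbf p}(G)[g,\cdot]=\lim_{\tau\to0}\tau^{-1}d\Psi_{\mathbf p}(G+\tau g).$$
This functional lies in the span of the components of $d\Psi(G)$, since otherwise the rank would be larger at $G+\tau g$. So the Hessian has finite rank. It is the sum of multiplication by
$$2p_2+6p_3G+2\int_I\kappa_2(\cdot,s')G(s')\,ds' \tag{3.1}$$
and the compact integral operator with kernel
$$2\big[\kappa_1(s,s')+G(s)\kappa_2(s,s')+G(s')\kappa_2(s',s)\big]. \tag{3.2}$$
A nonzero multiplication operator is not compact, so (3.1) vanishes.

The kernel (3.2) is a combination of $\operatorname{sgn}(s-s')$ and $\log|s-s'|$ with polynomial coefficients. If it were nonzero, then for all but finitely many $s'$ its section would be singular at $s=s'$ and nowhere else. Such sections are linearly independent, which contradicts finite rank. So both coefficients vanish.

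Comparing degrees in $s$ gives $\kappa_2=0$, and then $\kappa_1=0$. Now (3.1) gives $p_2=p_3=0$, and finally $p_1=0$. This proves the claim. Hence $d\Psi$ is onto wherever $Z\ne0$.

Take $G_1\in C_c^\infty(I)$ with $Z(G_1)\ne0$, and a smooth $G_2$ that is positive on $I$ and zero elsewhere. For small $\tau>0$, the function $G_0=(1-\tau)G_2+\tau G_1$ is positive on $I$ and satisfies $Z(G_0)\ne0$. Choose $X$ on which $d(\Psi,\Theta)(G_0)$ attains its full range. Then (i) holds.

The rank of $d(\Psi,\Theta)$ is constant near $G_0$. So all components are locally functions of a maximal independent subfamily, and the implicit function theorem for that subfamily gives (ii). ∎

Now fix an algebraic inclusion $D_0$ with a chart, integers $N\ge1$ and $n\ge3$, and distinct points $s_1,\dots,s_N\in I$. Take $G_0$ from Lemma 3.1 with $M=4n$. The small parameter is a width $\rho$, and we put
$$h=\rho^n,\qquad L=\rho^{-1/100},\qquad\varepsilon=h^4\rho,\qquad\mu=h/\rho .$$
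Constants $C$ may depend on the fixed objects but not on $\rho$.

With a fixed nonzero $\varphi\in C_c^\infty(I)$, $\varphi\ge0$, define the spiked profile
$$G(s)=G_0(s)+L^2\varphi(L^7s).$$
It satisfies
$$\|G-G_0\|_{L^3}\to0,\qquad\|G\|_\infty\le CL^2,\qquad L/C\le\int G^4\le CL. \tag{3.3}$$
Write $S(G)=\{(s,t):0\le t<hG(s/\rho)\}$. For a small set $S$, let $D_0+S$ be the union of $D_0$ and the $N$ sets $\psi(S+(s_i,0))$. Then
$$D_\rho=D_0+S(G)$$
is a smooth inclusion. It converges to $D_0$ in $C^m$ if $n\ge2m+1$.

**Lemma 3.2 (imitation).** *Assume (A5). For small $\rho$ there is a set $E^*=D_0+(S(G^*)\cup B^*)$ with*
$$\|F[E^*]-F[D_\rho]\|\le C\varepsilon .$$
*Here $G^*\ge0$ is supported in $\overline I$ and bounded in $C^1$, and $B^*$ is a disc of radius at most $Ch^2/\rho$.*

*Proof.* *Step 1: the droplet.* Let $B^*$ have centre $(0,\rho^{1/2})$ and area $a$ determined by
$$a\rho^{3/2}=\int_{S(G)}t^3=\frac\varepsilon4\int G^4 .$$
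Then $a\le CLh^4\rho^{-1/2}$, which gives the bound on the radius.

*Step 2: the profile.* In the double and triple integrals defining $\Psi$ and $\Theta$, write each $G(s)$ as $\int_0^{G(s)}dt$ and each $G(s)^2$ as $\int_0^{G(s)}2t\,dt$. Then replace each $\log|s-s'|$ by $\log|(s-s',\mu(t-t'))|$. Call the resulting maps $\Psi^\mu$ and $\Theta^\mu$. Since $\int_{\mathbb R}\frac12\log(1+d^2/s^2)\,ds=\pi|d|$, we have
$$|(\Psi^\mu,\Theta^\mu)(g)-(\Psi,\Theta)(g)|\le C\mu(1+\|g\|_\infty)^4\qquad\text{if }0\le g\le1/\mu . \tag{3.4}$$
Let $\mathbf d$ be the vector whose component for the tuple $\mathbf p$ is
$$\frac1{h\rho}\int_{B^*}\Big(p_1(s/\rho)+2p_2(s/\rho)\frac th+3p_3(s/\rho)\frac{t^2}{h^2}\Big).$$
Then $|\mathbf d|\le Ca/h^3\le C\mu$.

Take $G'$ from Lemma 3.1(ii). We seek $G^*\in G'+X$ with $\Psi^\mu(G^*)=\Psi^\mu(G)-\mathbf d$, or equivalently
$$\Psi(G^*)-\Psi(G')=(\Psi^\mu-\Psi)(G)-\mathbf d-(\Psi^\mu-\Psi)(G^*).$$
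For $G^*$ near $G_0$, the right side is continuous in $G^*$ and is $O(\mu L^8)$ by (3.4). By Lemma 3.1(i), the left side has a uniformly Lipschitz right inverse on a fixed ball. Brouwer's theorem gives a solution with $G^*-G'=O(\mu L^8)$ in $X$. It is nonnegative for small $\rho$, and $\Theta^\mu(G^*)-\Theta^\mu(G)=O(\mu L^8)$.

Undo the scaling, which adds $\log\rho$ to each logarithm. For polynomials $p$ of degree at most $M$ in each of $s,s',s''$, we obtain the following.

- (a) For $l\le2$, the integrals of $p(s)t^l$ over $S(G)$ and over $S(G^*)\cup B^*$ are equal.
- (b) If $p$ is also allowed to be affine in $(t,t')$, the integrals of $p\,\ell_i$ over $S(G)^2$ and $S(G^*)^2$ differ by $O(ah\rho|\log\rho|)$. Indeed, the singular parts agree after exchanging $x$ and $x'$ where necessary. The polynomial parts are products of the integrals in (a).
- (c) The integrals of $p(s,s',s'')\ell_i\ell_j$ over $S(G)^3$ and $S(G^*)^3$ differ by $O(h^3\rho^3\mu L^8\log^2\rho)$.

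The differences in (b) and (c) are $o(\varepsilon)$.

*Step 3: the data.* Apply (A5) to both sets, with $C^{M+4}$ coefficients and $\theta=1-1/(2n)$. All the sets have area $O(h\rho)$, so the integral of $|\ell_i(x,\cdot)|$ over any of them is $O(h\rho|\log\rho|)$. Apart from the discs, they have height $O(L^2h)$. The remainders in (A5) are therefore
$$O\big(h^4\rho^{3/2}L^4+ah\rho+h^4\rho^3\big)=o(\varepsilon).$$
The discs contribute $O(ah\rho|\log\rho|)=o(\varepsilon)$ to the double and triple integrals.

In the rest of these integrals, expand the coefficients about the points $(s_i,0)$. A factor $\ell_i$ joining two different sites is smooth, and we absorb it in the coefficient. Expand to degree $M$ in the $s$ variables. In the $t$ variables, expand to degree one in the double integrals and degree zero in the triple ones. The errors are
$$O\big(h^2\rho^2|\log\rho|(\rho^{M+1}+L^4h^2)\big)\quad\text{and}\quad O\big(h^3\rho^3\log^2\rho\,(\rho^{M+1}+L^2h)\big),$$
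and both are $o(\varepsilon)$. The polynomial terms are covered by (b) and (c).

For the single integral, write at each site, in shifted coordinates,
$$k=\sum_{l\le2}p_l(s)t^l+k_*t^3+O\big(|s|^{M+1}+|s|t^3+t^4\big).$$
The first sum cancels by (a). The error integrates to $O(\varepsilon)$ on all three sets. Finally, $\int_{B^*}t^3=\int_{S(G)}t^3+O(a\rho^2)$ with $a\rho^2=o(\varepsilon)$, and $\int_{S(G^*)}t^3=O(\varepsilon)$. ∎

### 3.3. Loss of the topology

The next lemma shows that every minimizer must use droplets.

**Lemma 3.3 (nucleation).** *Assume (A3)–(A5) and let $\alpha=h^6\rho^3$. For small $\rho$ and all data $v$ with $\|v-F[D_\rho]\|\le\varepsilon$, every minimizer $E$ of $\mathcal T_1$ satisfies $b(E)\ge N$.*

*Proof.* By (A4), Lemma 2.1 applies to $E$. Let $\xi=\zeta\nabla q/|\nabla q|$, where $0\le\zeta\le1$ is a smooth cutoff equal to one near $\partial D_0$ and supported in $\Omega\cap\{\nabla q\ne0\}$. Define the excess
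$$\mathcal E(E)=P(E)-\int_E\operatorname{div}\xi=\int_{\partial E}(1-\xi\cdot\nu_E)\,d\mathcal H^1\ge0 .$$
On the modified arcs of $\partial E^*$, which have length $O(\rho)$, the angle between $\xi$ and the normal is $O(h/\rho)$. Adding the discs, we get $\mathcal E(E^*)\le Ch^2/\rho$. We will also use
$$\alpha h^2/\rho=\varepsilon^2,\qquad\alpha=(\varepsilon\rho)^{3/2},\qquad q(\chi_E-\chi_{D_0})=|q|\chi_{E\triangle D_0}.$$

*Step 1: the excess is small.* For an arbitrary set $E$, put $u=1+\|F[E]-F[D_\rho]\|/\varepsilon$. Choose $\vartheta$, independent of $\rho$, so that $\varepsilon^\vartheta=L^{1/2}\varepsilon$. By (A3), for each fixed polynomial $p$,
$$\Big|\int p\,(\chi_E-\chi_{D_\rho})\Big|\le CL^{1/2}\varepsilon u. \tag{3.5}$$
Let $y_i=\psi(s_i,0)$ and $\Pi(y)=\prod_i|y-y_i|^2$. On $D_\rho\setminus D_0$ we have $\Pi\le C\rho^2$. Taking $p=q\Pi^{4n}$ in (3.5) gives
$$\int_{E\triangle D_0}|q|\Pi^{4n}\le CL^{1/2}\varepsilon u .$$
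The set $\{|q|\le\varepsilon\}$ has area $O(\varepsilon)$, and $\int_{\{|q|>\varepsilon\}}|q|^{-1}\le C|\log\varepsilon|$. The Cauchy–Schwarz inequality therefore yields
$$\int_{E\triangle D_0}\Pi^{2n}\le CL\varepsilon^{1/2}u .$$
This holds for $D_\rho$ too, with $u=1$.

Let $\eta=1+\operatorname{div}\xi$. Hermite interpolation at the points $y_i$ gives a polynomial $p$ with $|\eta-p|\le C\Pi^{2n}$ on $\Omega$. Using (3.5) once more, we obtain
$$\Big|\int\eta\,(\chi_E-\chi_{D_\rho})\Big|\le CL\varepsilon^{1/2}u. \tag{3.6}$$

Now let $E$ be the minimizer. We have $P(E)+|E|=\mathcal E(E)+\int_E\eta$. Compare $E$ with $E^*$, and apply (3.6) to both sets. By Lemma 3.2,
$$\varepsilon^2(u-2)_+^2+c\alpha\mathcal E(E)\le C\varepsilon^2\big(1+L\rho^{3/2}u\big).$$
It follows that $u\le C$. Taking $p=q$ in (3.5) for the second bound below, we conclude
$$\mathcal E(E)\le Ch^2/\rho,\qquad\int_{E\triangle D_0}|q|\le Ch^2\rho. \tag{3.7}$$

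*Step 2: a level set of $|q|$ misses $\partial E$.* Let $T=C_1h$, with $C_1$ to be chosen, and put $g=\min\{q^2/T^2,1\}$. Then $g=0$ on $\partial D_0$ and $|\operatorname{div}(g\xi)|\le C|q|/T^2$. The length $\mathcal L$ of $\partial E\cap\{|q|\ge T\}$ satisfies
$$\mathcal L\le\int_{\partial E}g\le\mathcal E(E)+\int(\chi_E-\chi_{D_0})\operatorname{div}(g\xi)\le C\Big(\frac{h^2}\rho+\frac\rho{C_1^2}\Big).$$
Where $|q|\le2T$, the derivative of $q$ along $\partial E$ is at most $C(1-\xi\cdot\nu_E)^{1/2}$ in absolute value. The coarea formula gives
$$\int_T^{2T}\#\big(\partial E\cap\{|q|=\tau\}\big)\,d\tau\le C\big(\mathcal E(E)\mathcal L\big)^{1/2}\le C\Big(\frac{h^2}\rho+\frac h{C_1}\Big).$$
The constant $C$ does not depend on $C_1$. Fix $C_1$ so large that the right side is less than $T$ for small $\rho$. Then $\partial E$ misses $\{|q|=\tau\}$ for some $\tau\in(T,2T)$.

*Step 3: $\partial E$ has components beyond this level.* Fix a small $r_0$ such that the discs $B_{2r_0}(y_i)\subset\Omega$ are disjoint. Let
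$$p_i(y)=(r_0^2-|y-y_i|^2)\prod_{j\ne i}|y-y_j|^2 .$$
By (3.5) and (3.3),
$$\int_{E\triangle D_0}|q|^3p_i=\int_{D_\rho\setminus D_0}q^3p_i+O(L^{1/2}\varepsilon)\ge L\varepsilon/C .$$
By (3.7), the region $\{|q|\le\tau\}$ contributes at most $C\tau^2h^2\rho\le C\varepsilon$ to the left side. Also $p_i\le0$ outside $B_{r_0}(y_i)$. So $E\triangle D_0$ has positive area in one of the two sets $B_{r_0}(y_i)\cap\{\pm q>\tau\}$.

This area is $O(h\rho)$ by (3.7), whereas the set itself is connected and has area bounded below. Hence $\chi_E$ is not constant there, and the set meets $\partial E$.

The component of $\partial E$ through such a point stays in $\{|q|>\tau\}$. Its diameter is therefore at most $\mathcal L$, which tends to zero. The $N$ components obtained in this way are distinct. ∎

Give the smooth inclusions the $C^\infty$ topology of normal graphs over their boundaries. This space is locally homeomorphic to a Fréchet space, so it is a Baire space.

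**Theorem 3.1 (generic loss of the topology).** *Assume (A1) and (A3)–(A5), and let $\alpha_j\to0$ be a sequence of positive numbers. For all $D$ in a residual set of $C^\infty$ inclusions,*
$$\limsup_{j\to\infty}\ \inf\big\{b(E):E\text{ minimizes }\mathcal T_1\text{ with }\alpha=\alpha_j\text{ and data }F(\sigma_D)\big\}=\infty .$$

Together with Theorem 2.1, this answers Problem 1.1 near the end of the continuation.

**Corollary 3.1.** *Assume (A1)–(A5) and (1.2). For all $D$ in a residual set of $C^\infty$ inclusions, with exact data, there is a sequence $\delta\to0$ along which:*

(i) *every minimizer at $\lambda=\bar\lambda(\delta)$ has the topology of $D$;*

(ii) *the least number of boundary components of a minimizer at $\lambda=1$ tends to infinity.*

*Proof of Theorem 3.1 and Corollary 3.1.* Let $\mathcal U_N$ be the interior of the set of inclusions for which the infimum is at least $N$ for some $j\ge N$. We show that $\mathcal U_N$ is dense.

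Algebraic inclusions are dense, since a defining function can be approximated by polynomials in every $C^m$ norm. So it suffices to find a point of $\mathcal U_N$ in a given $C^m$ neighbourhood of an algebraic $D_0$.

Take $n\ge\max\{3,2m+1\}$ and define $\rho$ by $\alpha_j=\rho^{6n+3}=h^6\rho^3$. For large $j$, the inclusion $D_\rho$ lies in the given neighbourhood. By (A4), all inclusions $D$ close enough to $D_\rho$ satisfy $\|F[D]-F[D_\rho]\|\le\varepsilon$. Lemma 3.3 now shows that $D_\rho\in\mathcal U_N$.

The set $\bigcap_N\mathcal U_N$ is the required residual set. For the corollary, take $\alpha_j=\alpha(1/j)$ and use Theorem 2.1. ∎

#### 3.3.1. Contributions and borrowed ideas

Compared with [10], and for two known values, Theorem 2.1 needs neither linearity, nor a source condition, nor non-degeneracy. Theorem 3.1 shows that the corresponding statement for classical perimeter regularization is generically false for the operators considered. Noise and local minima play no part in this failure.

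Several ingredients have earlier sources. Testing with the defining polynomial of a set comes from the $L$-problem of moments [11]. The excess is a version of the Bregman distance used in [12]. Perturbations that are nearly invisible in the data underlie instability proofs such as [13]. The maximal rank argument in Lemma 3.1 is a nonlinear form of Amitsur's lemma [14].

## 4. Magnetic induction tomography

### 4.1. Mathematical formulation

We use the model of [1] with unit permeability. For an excitation $e\in L^2(\Gamma)$ and a frequency $\omega>0$, the potential $A\in H^1(\Omega)$ solves
$$\int_\Omega(\nabla A\cdot\nabla\phi+i\omega\sigma A\phi)=\int_\Gamma e\phi\qquad\text{for all }\phi\in H^1(\Omega). \tag{4.1}$$
The measured quantity is the trace of $U^\sigma_e(\omega)=i\omega A$.

Identify $\mathbb R^2$ with $\mathbb C$. Take the excitations $e_l(y)=y^l$, $l\in\mathbb Z$, and the frequencies $\omega_j=2^{-j}\omega_0$, $j\ge0$. Define
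$$F(\sigma)=\Big(\frac{2^{-j}}{1+|l|}\,U^\sigma_{e_l}(\omega_j)\big|_\Gamma\Big)_{j,l}\in V=\ell^2\big(L^2(\Gamma)\big). \tag{4.2}$$
The fidelity term is thus a sum over frequencies and excitations, as in [1], but with countably many weighted terms.

The symmetry of (4.1) gives
$$\int_\Gamma e'\,(U_e^\sigma-U_e^{\sigma'})=-\int_\Omega(\sigma-\sigma')\,U_e^\sigma U_{e'}^{\sigma'}. \tag{4.3}$$
The weights in (4.2) are square summable. So an estimate for (4.3) that is uniform in $0<\omega\le\omega_0$ and $\|e\|,\|e'\|\le1$ implies the same estimate in $V$.

### 4.2. Forward problem

**Lemma 4.1.** *The operator (4.2) satisfies (A1)–(A4).*

*Proof.* Let $\sigma,\sigma'$ range over a bounded subset of $\mathcal D(F)$. We have
$$U_e^\sigma=\frac{\int_\Gamma e}{\int_\Omega\sigma}+i\omega A^\circ ,$$
where $A^\circ$ solves (4.1) in the space $\{\phi\in H^1:\int\sigma\phi=0\}$. On this space the form is uniformly coercive for all real $\omega$. Hence $U_e^\sigma$ is a smooth $H^1$-valued function of $\omega\in[0,\omega_0]$, with uniform bounds on each derivative.

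The embedding $H^1\subset L^4$ is compact, so (4.3) and dominated convergence give (A1); compare [1, Lemma 4.1]. For bounded $\sigma$, interior elliptic estimates bound $U^\sigma_e$ locally uniformly. Then (4.3) gives (A4).

Let $d=\|F(\sigma)-F(\sigma')\|$, and let $\Phi(\omega)$ be (4.3) with $e=e_l$ and $e'=e_{l'}$. Then $|\Phi(\omega_j)|\le C2^jd$. Polynomial interpolation at $\omega_j,\dots,\omega_{j+k}$ gives
$$|\Phi(0)|+|\Phi'(0)|+|\Phi''(0)|\le C_k\big(2^{3j}d+2^{-(k-1)j}\big).$$
Optimizing in $j$ bounds the left side by $C_kd^{(k-1)/(k+2)}$. Since $k$ is arbitrary, we get $Cd^\vartheta$ for every $\vartheta<1$.

For $l=0$ we have $U^\sigma_{e_0}(0)=2\pi/\int\sigma$. For $l\ne0$,
$$U_{e_l}^\sigma=i\omega(u_l+\text{const})+O(\omega^2),$$
where $u_l=y^l/l$ for $l>0$, $u_l=\overline{u_{-l}}$ for $l<0$, and the constant is bounded.

Apply the bound on $\Phi$ with both indices zero, then with one zero, then with neither zero. This bounds in turn the integrals of $\sigma-\sigma'$ against $1$, $u_l$ and $u_lu_{l'}$ by $Cd^\vartheta$. These functions span all polynomials, which proves (A3) and (A2). ∎

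For (A5), fix an algebraic inclusion $D_0$ with a chart and write $\sigma_0=\sigma_{D_0}$. Let $K(\cdot,y')$ solve $(-\Delta+i\omega\sigma_0)K=i\omega\delta_{y'}$ with zero Neumann data. This kernel is symmetric.

**Lemma 4.2 (Green's function).** *For every $M$ and $\theta\in(0,1)$, almost everywhere on $Q^2$,*
$$K(\psi(x),\psi(x'))=\sum_ia_i(x,x')\,\ell_i(x,x')+O\big((t+t')^{1+\theta}\big).$$
*The $C^M$ norms of the $a_i$ and the constant in the error are bounded uniformly for $0<\omega\le\omega_0$.*

*Proof.* Let $\mathcal G=-\frac1{2\pi}\log|y-y'|$, with $y'$ in a compact subset of $\Omega$. The difference $K-i\omega\mathcal G$ solves the equation with source $\omega^2\sigma_0\mathcal G$ and Neumann data $-i\omega\partial_\nu\mathcal G$. The solution operator has norm $O(1/\omega)$, so this difference is uniformly bounded in $H^1$.

As a function of $y'$, the kernel $\mathcal G$ is Hölder continuous into $L^p$ with exponent $2/p$ for every $p>2$. Interior $W^{2,p}$ estimates and symmetry then show that $K-i\omega\mathcal G$ is locally $C^{1,\theta}$ in both variables jointly. Since $\psi$ is conformal, the function
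$$R(x,x')=K(\psi(x),\psi(x'))+\frac{i\omega}{2\pi}\log|x-x'|$$
is bounded in $C^{1,\theta}(Q^2)$. Thus
$$R=R_0(s,s')+tR_1(s,s')+t'R_1(s',s)+O\big((t+t')^{1+\theta}\big), \tag{4.4}$$
where $R_0$ is Lipschitz and $R_1$ is bounded.

It remains to identify $R_0$ and $R_1$. Let $\mathcal N_-$ and $\mathcal N_+$ be the Dirichlet-to-Neumann maps on $\partial D_0$ for $D_0$ and $\Omega\setminus\overline{D_0}$, the latter with zero Neumann data on $\Gamma$. They are classical pseudodifferential operators of order one, both with principal symbol $|\varsigma|$ in the dual variable $\varsigma$ [15, Chapter 7]. They depend smoothly on $\omega\in[0,\omega_0]$.

Put $\mathcal S=(\mathcal N_++\mathcal N_-)^{-1}$. By coercivity, $\omega\mathcal S:H^{-1/2}\to H^{1/2}$ is uniformly bounded. A parametrix then shows that $\omega\mathcal S$ is a bounded family of classical operators of order $-1$.

On $\partial D_0\times\partial D_0$, the function $K$ is the kernel of $i\omega\mathcal S$. Off the diagonal, its normal derivative is the kernel of $-i\omega\mathcal N_+\mathcal S$. This agrees there with the kernel of $-\frac{i\omega}2(\mathcal N_+-\mathcal N_-)\mathcal S$, which also has order $-1$.

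The homogeneous terms of such symbols are combinations of $\varsigma^{-j}$ and $\varsigma^{-j}\operatorname{sgn}\varsigma$ with $j\ge1$. Up to smooth functions, their kernels are multiples of $(s-s')^{j-1}\operatorname{sgn}(s-s')$ and $(s-s')^{j-1}\log|s-s'|$. A remainder of sufficiently negative order has a $C^M$ kernel. Since $\partial_t\log|x-x'|=0$ at $t=t'=0$ off the diagonal, we obtain
$$R_k=b_k\log|s-s'|+c_k\operatorname{sgn}(s-s')+d_k,\qquad k=0,1,$$
with coefficients bounded in any prescribed $C^M$.

Because $R_0$ is Lipschitz and $R_1$ is bounded, $b_0=O(|s-s'|^2)$ and $b_1=O(|s-s'|)$. Moreover,
$$0\le\log\frac{|x-x'|}{|s-s'|}\le\min\Big\{\frac{|t-t'|}{|s-s'|},\frac{|t-t'|^2}{|s-s'|^2}\Big\}.$$
So $\log|s-s'|$ may be replaced by $\log|x-x'|$ in (4.4), at the cost of $O((t+t')^2)$. ∎

**Lemma 4.3.** *The operator (4.2) satisfies (A5).*

*Proof.* Let $E=D_0\cup\psi(S)$. Write $U_e=U_e^{\sigma_0}$, and let $\mathbf K$ be the integral operator with kernel $K$ on $\psi(S)$. Then $U_e^{\sigma_E}=U_e-c\mathbf KU_e^{\sigma_E}$, and $\mathbf K$ has norm $O(|S|\,|\log|S||)$ on $L^\infty$. Iterating in (4.3), we obtain
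$$\int_\Gamma e'(U_e^{\sigma_E}-U_e)=\int_{\psi(S)}U_{e'}\big(-cU_e+c^2\mathbf KU_e-c^3\mathbf K^2U_e\big)+O\big(|S|^4|\log|S||^3\big).$$
By elliptic regularity at a smooth interface, $U_e\circ\psi$ and $U_{e'}\circ\psi$ are smooth on $Q$, with uniform bounds. Change variables and insert Lemma 4.2. Its error term contributes $O(|S|\int_St^{1+\theta})$. ∎

### 4.3. Inverse problem

Lemmas 4.1 and 4.3 give the following result for the nonlinear problem.

**Theorem 4.1.** *Theorem 2.1, Theorem 3.1 and Corollary 3.1 hold for the MIT operator (4.2), for every $\omega_0>0$ and all $\sigma_1>\sigma_2>0$.*

## 5. Conclusions

Under (A1)–(A5), the TSCM recovers the topology of every $C^1$ inclusion at small noise if it is stopped at $\bar\lambda(\delta)<1$. At $\lambda=1$, the global minimizers for a generic smooth inclusion acquire arbitrarily many spurious components along a sequence $\delta\to0$. The $L^2$ part of the unknown therefore does more than supply a starting point: it is what guarantees the correct topology.

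The results have several limits. The stopping rule comes from compactness and is not explicit. Theorem 3.1 concerns a prescribed sequence of parameters, so it does not exclude an a posteriori choice of $\alpha$ that avoids the droplets. Its application to MIT uses frequencies accumulating at zero, and we have not settled the case of finitely many frequencies. Finally, the results concern minimizers and partial minimizers, not the iterates of a gradient algorithm.
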